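# Resonant constraints and the asymptotic behavior of Inexact Restoration methods for analytic equality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Ramos and Secchin added auxiliary variables to the optimization phase of Inexact Restoration (IR) in order to reach complementary approximate KKT (CAKKT) points. We ask when these variables matter and how they steer the iterates. For analytic equality constraints on a bounded set, the answer is governed by finitely many monomials $\prod_i|h_i|^{b_i}$, $b\in\mathbb Z^m$, which we call resonances. An approximate gradient projection sequence along which every resonance tends to zero or infinity is already a CAKKT sequence.

We then study the method with auxiliary variables for an analytic objective, with exact subproblems, the usual hypotheses, and bounds on the step size and on the restoration step. Suppose that infeasibility decays geometrically and that the set of violated constraints settles. Suppose also that restoration either preserves each resonance to first order or sends it geometrically to zero or infinity. Then the whole sequence converges, without constraint qualifications. Each preserved monomial is asymptotic to a constant times a product of powers of $T_k,\log T_k,\log\log T_k,\dots$, where $T_k$ is the sum of the step sizes, and the exponent vectors are rational and pairwise orthogonal. When restoration contracts all constraints alike, every system of exponents allowed by this law occurs for a polynomial problem. Without the condition on resonances, the iterates may accumulate on a whole segment, even for quadratic data.

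**Keywords:** inexact restoration, sequential optimality conditions, Łojasiewicz inequality, convergence of iterates

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{NLP}$$

where $h:\mathbb R^n\to\mathbb R^m$ is real analytic and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. From Section 5 on, $f$ is analytic too. Inexact Restoration (IR) methods [7, 10, 13] alternate a phase that reduces $\phi(x)=\|h(x)\|$ with a phase that reduces the objective over a linearization of the constraints. The classical linearization $\nabla h(x)^Td=0$ leads to approximate gradient projection (AGP) points [14]. Andreani, Ramos and Secchin [3] replaced it by

$$\mathbb L^+_\Omega(x)=\{(s,d)\in\mathbb R^m\times\mathbb R^n\mid s_ih_i(x)+\nabla h_i(x)^Td=0,\ \forall i\} \tag{1}$$

and obtained the stronger CAKKT condition of [2]. They showed that $s$ can be dropped when restoration is exact, and gave an example in which it cannot. This suggests a question. *What must the restoration phase do for $s$ to matter, and where does $s$ then take the iterates?*

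In (1), $-s_i$ is the derivative of $\log|h_i|$ along $d$. The new optimization phase therefore responds to the relative sizes of the violations, while the restoration phase is only required to reduce their norm. We show that finitely many monomials $\prod_i|h_i|^{b_i}$, the *resonances*, carry the relevant information.

1. Up to an explicit error, the complementarity vector $(\lambda_ih_i(x))_i$ lies in the span of the exponents of those resonances that are neither very small nor very large at $x$ (Theorem 3.2). Hence even classical IR reaches CAKKT points along nonresonant sequences (Corollary 4.2).

2. The method of [3] can fail to converge on a problem with quadratic data, although all the hypotheses of [3] hold (Example 4.1).

3. If restoration preserves or separates each resonance, and under the other hypotheses listed in Sections 4 and 5, the method converges to a single point $\bar x$. Along the restored points $y^k$, every preserved monomial satisfies
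$$\prod_i|h_i(y^k)|^{b_i}\sim c_b\,T_k^{-b^Ta_1}(\log T_k)^{-b^Ta_2}(\log\log T_k)^{-b^Ta_3}\cdots,$$
with finitely many pairwise orthogonal rational vectors $a_j$. Moreover, $T_k(f(y^k)-f(\bar x))$ tends to a rational number (Theorem 5.5). Proposition 6.1 gives a converse.

The closest earlier work to the first result is by Prado, Santos and Simões [15]. They use desingularization to show that, for analytic constraints, CAKKT is equivalent to a condition in which only a weighted sum of the complementarity products has to vanish. That condition involves the multipliers, whereas nonresonance involves only the values of $h$. The idea that several analytic functions have finitely many rational "slopes" appears, in the holomorphic setting, in Sabbah [16].

Convergence of iterates for analytic data is usually derived from the Kurdyka–Łojasiewicz inequality [1, 4], combined with a constraint qualification when the constraints are nonlinear [6]. The corresponding inequality for $\|(s,d)\|$ is false (Example 6.1). Chen, Fan and So [8, Example 2] meet the same obstruction for Bregman methods with a logarithmic kernel.

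We borrow instead the control function $f/r^l$, with a small power as a correction, from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [11]. They treat a gradient flow with one logarithmic variable, $\log r$. We have a discrete method, variable matrices, a restoration phase and $m$ logarithmic variables. The monomial that replaces $r^l$ must be found from the sequence, and the construction must be repeated. Our way of finding it is related to the monotonicity of the normalized margin in [12]. Expansions in iterated logarithms were obtained by Soudry et al. [17] for gradient descent on convex sums of exponentials.

Section 2 fixes the notation, and Section 3 introduces resonances. Section 4 recalls the method and gives the non-convergent example. Section 5 proves the convergence theorem, Section 6 shows which exponents occur, and Section 7 concludes.

## 2 Preliminaries and notation

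Norms are Euclidean, $\circ$ is the componentwise product, and $\mathbf 1$ is the vector of ones. We write $\log_j$ for the $j$-fold iterated logarithm. The letters $c$ and $C$ denote positive constants that may change from line to line. The relation $A_k\sim B_k$ means $A_k/B_k\to1$, and $A_k\asymp B_k$ means $c\le A_k/B_k\le C$ for large $k$. A linear or affine subspace is *rational* if it is defined by equations with rational coefficients. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+h(x)^T\lambda$.

We fix a closed ball $K$ containing all the points under consideration, and put

$$I(x)=\{i\mid h_i(x)\ne0\},\qquad K_I=\{x\in K\mid I(x)=I\}.$$

We identify $\mathbb R^I$ with the vectors of $\mathbb R^m$ that vanish outside $I$. For $x\in K_I$ and $b\in\mathbb R^I$, let

$$u(x)=(\log|h_i(x)|)_{i\in I},\qquad |h(x)|^b=\exp(b^Tu(x)),\qquad \mathcal N(x)=\operatorname{span}\{\nabla h_i(x)\mid i\notin I\}.$$

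The space $\mathcal N(x)$ is orthogonal to every differentiable curve in $K_I$ through $x$.

### 2.1 Sequential optimality conditions

A sequence $\{x^k\}$ converging to a feasible point is an *AGP sequence* if $\nabla_x\mathcal L(x^k,\lambda^k)\to0$ for some multipliers $\lambda^k$. Equivalently, the projection of $-\nabla f(x^k)$ onto the kernel of $\nabla h(x^k)^T$ tends to zero. It is a *CAKKT sequence* if the multipliers can be chosen so that also $\lambda^k\circ h(x^k)\to0$. The limits are called AGP and CAKKT points, respectively.

### 2.2 Subanalytic sets

Here "subanalytic" means globally subanalytic; see [9]. This class contains the semialgebraic sets and functions, including rational powers, and the restrictions of analytic functions to compact balls in their domains. It is stable under Boolean operations, projections, closure, composition and differentiation. We call a function *admissible* if it is analytic and subanalytic on an open subanalytic subset of $\mathbb R^n$. We use two results from [5, Theorem 0.1 and Corollary 4.9].

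**(U)** A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.

**(N)** Let $G\not\equiv0$ be analytic on a compact connected analytic manifold $M$. There are a compact analytic manifold $M'$ and a surjective analytic map $M'\to M$ whose composition with $G$ is, in suitable local coordinates, a monomial times a nowhere vanishing analytic function.

## 3 CAKKT through resonances

The following lemma is the only place where desingularization is used. It is stated for a general list of functions because we will later add functions to the constraints.

**Lemma 3.1.** *Let $D\subset K_I$ be subanalytic, and let $\psi_1,\dots,\psi_q$ be admissible functions that are defined, positive and bounded on $D$. There are a finite set $B\subset\mathbb Z^q\setminus\{0\}$ and constants $C,\eta>0$ with the following property. If $x\in D$ and $(p,e)\in\mathbb R^q\times\mathbb R^n$ satisfy*

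$$\sum_{i=1}^q p_i\nabla\log\psi_i(x)+e\in\mathcal N(x), \tag{2}$$

*then, for every $\rho\ge0$,*

$$\operatorname{dist}\big(p,\ \operatorname{span}\{b\in B : |b^T\log\psi(x)|\le\rho\}\big)\le C\exp(-\eta\rho)\,\|(p,e)\|. \tag{3}$$

*Proof.* By homogeneity we may assume $\|(p,e)\|=1$. Let $Y$ be the set of all tuples $(x,\psi(x),p,e)$ with $x\in D$, $\|(p,e)\|=1$ and (2). It is bounded and subanalytic. By (2), the form
$$\omega=\sum_ip_i\,\frac{d\psi_i}{\psi_i}+e^Tdx$$
vanishes along every differentiable curve in $Y$.

We first cover $Y$ by the images of finitely many analytic maps $\pi:M\to\mathbb R^{2n+2q}$, where $M$ is a compact connected manifold and $\pi^{-1}(Y)$ has nonempty interior. To do so, apply (U) to the closure of $Y$ and keep the components in which $\pi^{-1}(Y)$ has nonempty interior. The part of $Y$ covered by the other components is subanalytic and has smaller dimension than $Y$. Induction on the dimension completes the cover.

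On each such $M$, regard $x,\psi,p,e$ as analytic functions. The product $G=\psi_1\cdots\psi_q$ is not identically zero. The analytic form $G\omega$ vanishes on an open set, and hence everywhere. Apply (N) to $G$. Each factor of $G$ is then also locally a monomial times a unit. By compactness, $Y$ is covered by the images of finitely many coordinate cubes $\{z:\ |z_j|\le1\ \forall j\}$ on which

$$\psi_i=\chi_i(z)\prod_jz_j^{A_{ji}},\qquad A_j=(A_{j1},\dots,A_{jq})\in\mathbb Z^q_+.$$

All the functions involved are analytic near the cube, and the $\chi_i$ do not vanish there. Evaluating $\omega=0$ on $z_j\,\partial/\partial z_j$ gives

$$A_j^Tp+z_j\Big(\sum_ip_i\,\frac{\partial_j\chi_i}{\chi_i}+e^T\partial_jx\Big)=0.$$

This holds off the coordinate hyperplanes, and so on the whole cube by continuity. If $z$ is mapped into $Y$, then $z_j\ne0$ whenever $A_j\ne0$, and

$$|A_j^Tp|\le C|z_j|,\qquad \log\psi=\sum_{j:\,A_j\ne0}A_j\log|z_j|+O(1). \tag{4}$$

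For each cube and each set $J$ of coordinates, choose an integer basis of $E_J=\{A_j\mid j\in J\}^\perp$. Let $B$ be the union of these bases. Choose $\eta>0$ such that $\eta\sum_j|b^TA_j|\le1/2$ for every $b\in B$ and every cube.

Given a point of $Y$ and $\rho$, take a preimage $z$ and put $J=\{j:\ |z_j|\le\exp(-\eta\rho)\}$. The first relation in (4) gives $\operatorname{dist}(p,E_J)\le C\exp(-\eta\rho)$. The second gives $|b^T\log\psi|\le\rho/2+C$ for every $b$ in the chosen basis of $E_J$. Thus $E_J$ is contained in the span in (3) once $\rho$ exceeds a fixed constant. For smaller $\rho$, (3) holds after enlarging $C$. □

**Theorem 3.2.** *There are finite sets $B_I\subset\mathbb Z^I\setminus\{0\}$, $I\subset\{1,\dots,m\}$, and constants $C,\eta>0$, depending only on $h$ and $K$, such that*

$$\operatorname{dist}\big(\lambda\circ h(x),\ \operatorname{span}\{b\in B_{I(x)}:|b^Tu(x)|\le\rho\}\big)\le C\exp(-\eta\rho)\big(\|\lambda\circ h(x)\|+\|\nabla h(x)\lambda\|\big)$$

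*for all $x\in K$, $\lambda\in\mathbb R^m$ and $\rho\ge0$.*

*Proof.* The case $I=\emptyset$ is trivial. For every other $I$, apply Lemma 3.1 with $D=K_I$, $\psi=(|h_i|)_{i\in I}$, $p=\lambda\circ h(x)$ and $e=-\nabla h(x)\lambda$. □

For $m=1$, letting $\rho$ increase to $|\log|h(x)||$ gives $|h|^{1-\eta}\le C\|\nabla h\|$ for small $|h|$. So Theorem 3.2 extends the Łojasiewicz gradient inequality to maps.

**Definition 3.1.** Fix sets $B_I$ as in Theorem 3.2. Their elements $b$, and the monomials $|h|^b$, are called *resonances*. A sequence $\{x^k\}\subset K$ is *nonresonant* if
$$\min\{|b^Tu(x^k)|:b\in B_{I(x^k)}\}\to\infty,$$
where $\min\emptyset=\infty$.

**Corollary 3.3.** *Every nonresonant AGP sequence is a CAKKT sequence, with the same multipliers.*

*Proof.* There are $\rho_k\to\infty$ for which the span in Theorem 3.2 is $\{0\}$ for large $k$. Since $\nabla h(x^k)\lambda^k$ is bounded, $\|\lambda^k\circ h(x^k)\|\le o(1)(\|\lambda^k\circ h(x^k)\|+1)$. Hence $\lambda^k\circ h(x^k)\to0$. □

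**Example 3.1.** The running example of [3], taken from [2], is

$$\min\ \tfrac12(x_2-2)^2\quad\text{s.t.}\quad x_1=0,\quad x_1x_2=0. \tag{5}$$

Every sequence with $x_1^k\ne0$ that tends to a point $(0,\delta)$ is AGP. For $\delta\ne0$, the monomial $|h_2/h_1|=|x_2|$ has a finite nonzero limit, and this resonance allows CAKKT to fail. Along $x^k=(2^{-k},1/k)$, every nonconstant monomial tends to zero or infinity. Corollary 3.3 thus explains why the non-minimizer $(0,0)$ is a CAKKT point.

## 4 The Inexact Restoration method

We recall [3, Algorithm 1] for equality constraints and exactly solved subproblems. The indices are shifted so that $(s^k,d^k)$ is computed at $y^k$. The merit function is $\Phi(x,\lambda,\theta)=\theta\mathcal L(x,\lambda)+(1-\theta)\phi(x)$.

**Algorithm 1.** Fix $r\in[0,1)$, $\theta_0\in(0,1)$, $\sigma_{\min}>0$, $\gamma_c\in(0,1/2]$, a compact box for the multipliers, and $x^0,\lambda^0$. For $k=1,2,\dots$:

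1. *Restoration.* Find $y^k$ with $\phi(y^k)\le r\phi(x^{k-1})$, taking $y^k=x^{k-1}$ if this point is feasible. Put $D_k=\phi(x^{k-1})-\phi(y^k)$ and choose $\lambda^k$ in the box.

2. *Optimization.* Choose a symmetric matrix $H_k$, and let $(s^k,d^k)$ solve
$$\min\ \nabla_x\mathcal L(y^k,\lambda^k)^Td+\tfrac12d^TH_kd+\tfrac12\|s\|^2\quad\text{s.t.}\quad(s,d)\in\mathbb L^+_\Omega(y^k). \tag{6}$$

3. *Penalty parameter.* Let $\theta_k$ be the largest $\theta\le\theta_{k-1}$ such that
$$\Phi(y^k,\lambda^k,\theta)\le\Phi(x^{k-1},\lambda^{k-1},\theta)-\tfrac{1-r}2D_k.$$

4. *Globalization.* Backtrack from $t_k=1$ until $x^k=y^k+t_kd^k$ satisfies
$$\mathcal L(x^k,\lambda^k)\le\mathcal L(y^k,\lambda^k)-\tfrac{\sigma_{\min}}4t_k\|d^k\|^2-\gamma_ct_k\|s^k\|^2,$$
$$\Phi(x^k,\lambda^k,\theta_k)\le\Phi(x^{k-1},\lambda^{k-1},\theta_k)-\tfrac{1-r}4D_k.$$

The *classical method* adds the constraint $s=0$ to (6). We consider only infinite runs. The hypotheses of [3] are the following, with H1 stated on the set where it is used.

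**H1** On a convex set containing all $y^k$ and $y^k+d^k$, the maps $\nabla f$ and $\nabla h$ have Lipschitz constants $L_F$ and $L_H$.

**H2** The eigenvalues of all $H_k$ lie in a fixed interval $[\sigma_{\min},\sigma_{\max}]$.

**H3** The sequence $\{y^k\}$ is bounded.

**H4** For some $\beta>0$ and all $k$, $\ \mathcal L(y^{k+1},\lambda^{k+1})-\mathcal L(x^k,\lambda^k)\le\beta\phi(x^k)$.

We write $L_{\mathcal L}$ for a common Lipschitz constant of the maps $\nabla_x\mathcal L(\cdot,\lambda^k)$.

**Proposition 4.1** ([3, Lemmas 5.5–5.7 and Theorem 5.8])**.** *Under H1–H4, we have $\phi(x^k)\to0$, $\inf_kt_k>0$ and $(s^k,d^k)\to0$. Every limit point of Algorithm 1 is a CAKKT point.*

The first sentence also holds for the classical method. Its proof in [3] uses only that $(s^k,d^k)$ is feasible for (6) with a nonpositive value; see also [7, 10].

**Corollary 4.2.** *Under H1–H4, the limit of every convergent nonresonant subsequence of restored points of the classical method is a CAKKT point.*

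*Proof.* The optimality conditions of the subproblem give $\nabla_x\mathcal L(y^k,\lambda^k+\nu^k)=-H_kd^k\to0$ for some $\nu^k$. Also $\phi(y^k)\to0$. Apply Corollary 3.3. □

Feasible sequences are nonresonant. For analytic equality constraints, Corollary 4.2 therefore extends the CAKKT result for exact restoration in [3, Corollary 5.10].

We now turn to resonant sequences. The next remark serves for all our examples.

*Remark 1.* Take $\lambda^k=0$ and $r=\theta_0=1/2$, and assume H2 and $L_F\le\sigma_{\min}$. Suppose that $f(y^k)=f(x^{k-1})$, and that $\phi(y^k)$ and $\phi(y^k+d^k)$ are at most $\phi(x^{k-1})/2$. Since (6) minimizes a quadratic over a subspace,
$$\nabla f(y^k)^Td^k=-(d^k)^TH_kd^k-\|s^k\|^2.$$
Hence $f(y^k+d^k)\le f(y^k)-\|s^k\|^2-\frac{\sigma_{\min}}2\|d^k\|^2$. Substitution in Steps 3 and 4 gives $\theta_k=1/2$ and $t_k=1$. Moreover, H4 holds for every $\beta>0$.

**Example 4.1** (Algorithm 1 need not converge)**.** In the variables $(w,z,p,q)$, consider

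$$\min\ \tfrac12w^2\quad\text{s.t.}\quad p=0,\quad q=0,\quad wp+zq=0.$$

Use the parameters of Remark 1, identity matrices $H_k$, $\sigma_{\min}=1$ and $x^0=(1/2,0,1,0)$. The restoration is

$$(w,z,p,q)\mapsto(w,\ z,\ p/10,\ \zeta wp/10).$$

The sign $\zeta$ is initially $1$, and it is reversed before restoring whenever $\zeta z\ge1/2$.

Consider a restored point with $0<w\le1/2$, $-3/4\le\zeta z<1/2$, $p>0$ and $q=\zeta wp$. The constraints of (6) read $d_p=-s_1p$, $d_q=-s_2q$ and $d_w=w\ell$, where

$$\ell=s_1+\zeta zs_2-(1+\zeta z)s_3-\zeta d_z.$$

With $\nu=w^2(1+\ell)$, minimization over $(s,d_z)$ gives

$$s_1=\frac{-\nu}{1+p^2},\qquad s_2=\frac{-\nu\zeta z}{1+q^2},\qquad s_3=\nu(1+\zeta z),\qquad d_z=\zeta\nu.$$

Thus $\ell=-\kappa\nu$, where
$$\kappa=\frac1{1+p^2}+\frac{z^2}{1+q^2}+(1+\zeta z)^2+1\in[1,6].$$
It follows that $\nu=w^2/(1+\kappa w^2)\le1/4$. The full step leads to

$$w^+=\frac w{1+\kappa w^2},\qquad z^+=z+\zeta\nu,\qquad p\le p^+\le\tfrac54p,\qquad|q^+|\le\tfrac54|q|.$$

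Before and after this step, $\phi\le2p\le\phi(x^{k-1})/5$. By Remark 1 the full step is accepted, and the next restored point has the same form. Hypotheses H1–H4 hold, $\phi(y^k)$ decays geometrically, and $\|y^{k+1}-x^k\|\le3\phi(x^k)$.

The increments of $1/w^2$ equal $2\kappa+\kappa^2w^2\in[2,21]$. Hence $w_k^2\asymp1/k$ and $\nu_k\asymp1/k$. The steps in $z$ tend to zero and have an infinite sum, so $z$ crosses $[-1/2,1/2]$ infinitely often. The set of limit points is $\{(0,z,0,0):|z|\le1/2\}$.

## 5 Convergence of the IR iterates

From now on $f$ is analytic. We add the following hypotheses.

**H5** $\|y^{k+1}-x^k\|=O(\phi(x^k)^{1/2})$.

**H6** $(L_{\mathcal L}+\beta L_H)\limsup_kt_k<2\sigma_{\min}$.

**H7** $\phi(y^k)=O(\exp(-ck))$ for some $c>0$, and $I(y^k)$ equals a fixed set $I$ for large $k$.

Hypothesis H5 is weaker than the usual bound $O(\phi(x^k))$. Hypothesis H6 is automatic when $2\sigma_{\min}>L_{\mathcal L}+\beta L_H$. Example 4.1 satisfies H1–H7, so one more condition is needed.

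Write $u^k=u(y^k)$. The linearization (1) predicts that the optimization phase changes $u^k$ by $-t_ks^k$.

**Definition 5.1.** A vector $b\in\mathbb Z^I$ is *separated* if $\liminf_k|b^Tu^k|/k>0$. It is *preserved* if, for some $c>0$,

$$b^T(u^{k+1}-u^k+t_ks^k)=O\big(\|(s^k,d^k)\|^2+\exp(-ck)\big).$$

**H8** Every resonance $b\in B_I$ is separated or preserved.

*Remark 2.* One can verify H8 without knowing $B_I$. Suppose that restoration contracts each predicted constraint value by a fixed factor $r_i\in[0,1)$:

$$h_i(y^{k+1})=r_i(1-t_ks_i^k)\,h_i(y^k).$$

Since $s^k\to0$, H7 holds. A vector $b\in\mathbb Z^I$ is preserved if $\sum_{i\in I}b_i\log r_i=0$, and separated otherwise. Exact restoration is the case $r_i=0$ for all $i$.

### 5.1 Technical results

In this subsection the set $I$ and a number $\gamma\in(0,1]$ are fixed, and Algorithm 1 plays no role. Let $F$ be admissible, and let $x\in K_I$ belong to its domain. A pair $(s,e)\in\mathbb R^I\times\mathbb R^n$ is a *residual of $F$ at $x$* if

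$$\nabla F(x)-\sum_{i\in I}s_i\nabla u_i(x)-e\in\mathcal N(x). \tag{7}$$

For $F=f$, the residuals are the pairs $(-\lambda\circ h(x),\nabla_x\mathcal L(x,\lambda))$ that appear in CAKKT.

We will apply Lemma 3.1 to $\psi=((|h_i|)_{i\in I},F)$ on the part of $K_I$ where $0<F<1$. By (7), relation (2) holds with $p=(s,-F)$. We denote the span in (3) by $S(x,\rho)$. It belongs to a finite family of rational subspaces, and

$$|\xi^T(u(x),\log F(x))|\le C\rho\|\xi\|\qquad\text{for all }\xi\in S(x,\rho). \tag{8}$$

**Lemma 5.1.** *There is $c>0$ such that $\|(s,e)\|\ge cF(x)$ for every residual at a point with $0<F(x)<c$.*

*Proof.* Otherwise there is a sequence with $F\to0^+$ and $\|(s,e)\|/F\to0$. Take $\rho=|\log F|^{1/2}$, and pass to a subsequence on which $S(x,\rho)$ is a fixed space $S$. Dividing (3) by $F$ and taking limits gives $(0,-1)\in S$. Then (8) gives $|\log F|\le C|\log F|^{1/2}$, which is impossible. □

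Now let $W\subset\mathbb R^I$ be a rational subspace with orthogonal projector $P$. For a residual, put

$$N=\big(\|Ps\|^2+\gamma\|e\|^2\big)^{1/2}.$$

The next lemma is an approximate form of Euler's identity for weighted homogeneous functions.

**Lemma 5.2.** *Let $a\in W$. There are $\eta\in(0,1)$, $C>0$ and a finite family $\mathcal E$ of rational subspaces of $W\times\mathbb R$, all orthogonal to $(a,1)$, with the following property. If a residual at $x$ satisfies*

$$0<F<\eta,\qquad\Big\|\frac{Pu}{\log F}-a\Big\|\le\eta,\qquad\|s-Ps\|\le FN, \tag{9}$$

*then $\operatorname{dist}((s,-F),E)\le CF^\eta N$ for some $E\in\mathcal E$. In particular,*

$$|a^Ts-F|\le CF^\eta N. \tag{10}$$

*Proof.* For small $\eta$, Lemma 5.1 and (9) give $\|(s,F,e)\|\le CN$. Let $\eta_0$ be the exponent in (3), and take $\rho=\vartheta|\log F|$ with $\vartheta>0$ to be chosen. Then $(s,-F)$ is within $CF^{\eta_0\vartheta}N$ of $S=S(x,\rho)$, and within $FN$ of $W\times\mathbb R$.

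Put $E=S\cap(W\times\mathbb R)$. The distance to the intersection of two subspaces is at most a constant times the sum of the distances to them. There are finitely many possible $S$, so
$$\operatorname{dist}((s,-F),E)\le CF^\eta N\qquad\text{if }\eta\le\min\{1,\eta_0\vartheta\}.$$

For a unit vector $\xi\in E$ we may replace $u$ by $Pu$ in (8). Dividing by $|\log F|$ gives $|\xi^T(a,1)|\le C\vartheta+\eta$, with $C$ independent of $\vartheta$ and $\eta$. The projections of $(a,1)$ onto the possible spaces $E$ form a finite set. Choose $\vartheta$ and $\eta$ so that $C\vartheta+\eta$ is smaller than the norm of each nonzero element of that set. Every $E$ that arises under (9) is then orthogonal to $(a,1)$. □

**Definition 5.2.** Consider points $y^k\in K_I$, residuals $(s^k,e^k)$ of $F$ at $y^k$, and bounded step sizes $t_k>0$ with $T_k=\sum_{j<k}t_j\to\infty$. Write $F_k$, $u^k$ and $N_k$ for the corresponding values. These data form a *$W$-descent sequence* if there are numbers $V_k\to0$, vectors $U^k\in W$ and errors $\varepsilon_k=C\exp(-cT_k)$ such that

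$$V_{k+1}\le V_k-t_kN_k^2,\qquad|F_k-V_k|\le\varepsilon_k, \tag{11a}$$
$$U^{k+1}=U^k-t_kPs^k,\qquad\|Pu^k-U^k\|\le CV_k+\varepsilon_k, \tag{11b}$$
$$\|s^k-Ps^k\|\le\varepsilon_k(1+N_k). \tag{11c}$$

Discarding finitely many terms does not affect this property. The following reduction is the central step.

**Lemma 5.3.** *A $W$-descent sequence satisfies one of the following alternatives.*

*(a) $\sum_kt_kN_k<\infty$ and $T_kF_k\to0$.*

*(b) There is a nonzero rational $a\in W$ such that, with $\alpha=a/\|a\|^2$, we have $T_kF_k\to\|a\|^2$ and $\alpha^Tu^k+\log T_k$ converges. Moreover, for large $k$, the same points with*

$$\hat s^k=\frac{s^k}{F_k}-\alpha,\qquad\hat e^k=\frac{e^k}{F_k},\qquad\hat t_k=t_kF_k \tag{12}$$

*form a $\hat W$-descent sequence for another admissible function, where $\hat W=W\cap a^\perp$. Its accumulated step sizes satisfy $\hat T_k\sim\|a\|^2\log T_k$.*

*Proof.* The sequence $V_k$ decreases to zero. If it reaches zero, then $N_k=0$ and $|F_k|\le\varepsilon_k$ from that index on, so (a) holds. We may therefore assume $0<V_k<1$. Put

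$$\tau_k=-\log V_k,\qquad w^k=-U^k/\tau_k.$$

By (11a) and concavity, for every $\eta\in(0,1)$,

$$\eta\,t_kN_k^2V_k^{\eta-1}\le V_k^\eta-V_{k+1}^\eta. \tag{13}$$

*Step 1: the errors.* Call $k$ *good* if $\varepsilon_k\le V_k^4$, and *bad* otherwise. For bad $k$,

$$2t_kN_k\le t_kN_k^2V_k^{-1/2}+t_kV_k^{1/2}\le2(V_k^{1/2}-V_{k+1}^{1/2})+t_k\varepsilon_k^{1/8}.$$

The step sizes are bounded, so comparison with an integral gives $\sum_kt_k\varepsilon_k^{1/8}<\infty$. Hence $t_kN_k$ is summable over the bad indices.

For large good $k$ we have $F_k=V_k(1+O(V_k^3))$. Lemma 5.1 and (11c) give $cV_k\le CN_k+V_k^4(1+N_k)$. Therefore

$$N_k\ge cV_k,\qquad\|s^k-Ps^k\|\le CV_k^3N_k\le F_kN_k. \tag{14}$$

Also $Pu^k-U^k\to0$. Thus, for any $a\in W$ with corresponding $\eta$, Lemma 5.2 applies at every large good $k$ with $\|w^k-a\|\le\eta/2$.

*Step 2: zero is a limit point of $\{w^k\}$.* Use Lemma 5.2 with $a=0$. For large good $k$ with $\|U^k\|\le\eta\tau_k/2$, inequalities (10) and (13) give

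$$N_k\ge cV_k^{1-\eta},\qquad t_kN_k\le C(V_k^\eta-V_{k+1}^\eta). \tag{15}$$

With this $C$, choose a large $k_0$ such that
$$\|U^{k_0}\|+1\le\eta\tau_{k_0}/2,\qquad CV_{k_0}^\eta+\sum_{k\ge k_0,\ k\text{ bad}}t_kN_k\le1.$$
We claim that $\|U^k-U^{k_0}\|\le1$ for all $k\ge k_0$. If this holds up to index $k$, then (15) holds at all good indices from $k_0$ to $k$, because $\tau$ is nondecreasing. Hence $\sum_{j=k_0}^kt_jN_j\le1$, and (11b) gives the claim at $k+1$. This also proves $\sum_kt_kN_k<\infty$.

Fix $A>0$. For large good $k$, (15) gives
$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{t_kN_k^2}{V_k^2}\ge At_k.$$
For large bad $k$, we have $1/V_{k+1}\ge\varepsilon_k^{-1/4}\ge AT_{k+1}$. By induction, $1/V_k\ge A(T_k-T_{k_1})$ from some index $k_1$ on. Since $A$ is arbitrary, $T_kV_k\to0$, and (a) follows.

*Step 3: otherwise, $\{w^k\}$ converges.* Assume from now on that $\liminf\|w^k\|>0$. By (11a), (11b) and Cauchy–Schwarz, $\|U^k\|=O(\sqrt{T_k})$. Hence $\tau_k=O(\sqrt{T_k})$, and every large index is good. Put

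$$\Delta_k=\tau_{k+1}-\tau_k\ge\frac{t_kN_k^2}{V_k}>0,\qquad v^k=\frac{t_kPs^k}{\Delta_k}.$$

By (14), $\|v^k\|\le t_kN_k/\Delta_k\le C$. Since

$$w^{k+1}=\frac{\tau_kw^k+\Delta_kv^k}{\tau_k+\Delta_k}, \tag{16}$$

the sequence $\{w^k\}$ is bounded. Let $a\ne0$ be a limit point of least norm, and take $\eta$ from Lemma 5.2 for this $a$. Consider the convex function $Q(w)=\|w\|^2-a^Tw$.

We have $\|v^k\|^2\le t_k^2N_k^2/\Delta_k^2\le t_kV_k/\Delta_k$. Thus, for large $k$ with $\|w^k-a\|\le\eta/2$, inequalities (10) and (14) give

$$Q(v^k)\le\frac{t_k}{\Delta_k}(V_k-a^Ts^k)\le CV_k^\eta\,\frac{t_kN_k}{\Delta_k}\le CV_k^\eta. \tag{17}$$

Let $0<\epsilon\le\eta^2/12$. Choose a large $k_0$ such that $Q(w^{k_0})\le\epsilon$, and such that $\|w^k\|^2\ge\|a\|^2-\epsilon$ and $CV_k^\eta\le\epsilon$ for $k\ge k_0$. If $k\ge k_0$ and $Q(w^k)\le\epsilon$, then

$$\|w^k-a\|^2=2Q(w^k)+\|a\|^2-\|w^k\|^2\le3\epsilon.$$

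So (17) applies, and (16) gives $Q(w^{k+1})\le\epsilon$. By induction, $\|w^k-a\|^2\le3\epsilon$ for all $k\ge k_0$. Hence $w^k\to a$, and Lemma 5.2 applies at every large $k$.

*Step 4: the control function.* Use the notation (12). Let $\hat P$ be the projector onto $\hat W$, and put

$$\hat N_k^2=\|\hat P\hat s^k\|^2+\gamma\|\hat e^k\|^2,\qquad M_k=\frac{N_k}{F_k}\ge c,\qquad\omega_k=\frac{a^Ts^k}{F_k}-1.$$

By (10), $\omega_k=O(V_k^\eta M_k)$. The orthogonal decomposition $Ps^k/F_k=(1+\omega_k)\alpha+\hat P\hat s^k$ gives

$$M_k^2=(1+\omega_k)^2\|\alpha\|^2+\hat N_k^2. \tag{18}$$

In particular, $M_k\le\|\alpha\|+O(V_k^\eta M_k)+\hat N_k$. Also $\hat s^k-\hat P\hat s^k=\omega_k\alpha+(s^k-Ps^k)/F_k$. Together with (14), these relations yield

$$M_k\le C(1+\hat N_k),\qquad\|\hat s^k-\hat P\hat s^k\|\le CV_k^\eta(1+\hat N_k). \tag{19}$$

Let $\delta_k=V_k^\eta-V_{k+1}^\eta$, which is summable. By (13), $\hat t_kV_k^\eta M_k^2=O(\delta_k)$. Moreover, $t_k\alpha^Ts^k=\hat t_k(1+\omega_k)\|\alpha\|^2$, and both $\omega_k$ and $\omega_k(1+\omega_k)$ are $O(V_k^\eta M_k^2)$. Using (18) and the lower bound on $\Delta_k$, we obtain

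$$t_k\alpha^Ts^k=\hat t_k\|\alpha\|^2+O(\delta_k), \tag{20}$$
$$t_k\alpha^Ts^k=\hat t_k(M_k^2-\hat N_k^2)+O(\delta_k),\qquad\Delta_k\ge\hat t_kM_k^2-O(\delta_k). \tag{21}$$

Define
$$R_k=-\tau_k-\alpha^TU^k=\tau_k(\alpha^Tw^k-1).$$
Then $R_k=o(\tau_k)$. By (11) and goodness, $\log(F_k|h(y^k)|^{-\alpha})=R_k+O(V_k)$. By (21),

$$R_{k+1}-R_k=-\Delta_k+t_k\alpha^Ts^k\le-\hat t_k\hat N_k^2+C\delta_k. \tag{22}$$

*Step 5: $a$ is rational and $R_k$ converges.* Suppose that $\liminf\hat N_k>0$. Then (19) gives $\hat N_k^2\ge\kappa M_k^2$ for some $\kappa\in(0,1)$ and all large $k$. By (21),
$$R_{k+1}-R_k\le-\kappa\Delta_k+C\delta_k,$$
which contradicts $R_k=o(\tau_k)$. So $\hat N_k\to0$ along a subsequence. Along it, $M_k$ is bounded and $(\hat s^k,\hat e^k)\to0$, by (19).

Divide the distance estimate of Lemma 5.2 by $F_k$ and take limits along this subsequence. We find $E\in\mathcal E$ containing $(\alpha,-1)$. The rational affine space
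$$\{w\in W\mid(w,1)\perp E\}$$
contains $a$. Each of its points satisfies $\alpha^Tw=1$, and hence $\|w\|\ge\|a\|$. Thus $a$ is its point of least norm, and so is rational.

It follows that $G=F|h|^{-\alpha}$ is admissible on the open set where $F$ and the $|h_i|$, $i\in I$, are positive. By (7), $G(y^k)(\hat s^k,\hat e^k)$ is a residual of $G$ at $y^k$. Lemma 5.1, applied to $G$, shows that $G(y^k)$ is bounded away from zero along the same subsequence. Hence $R_k$ does not tend to $-\infty$. By (22), it has a finite limit $R_*$.

*Step 6: the new sequence.* Summing (20) shows that $\alpha^TU^k+\|\alpha\|^2\hat T_k$ converges. So does $\tau_k-\|\alpha\|^2\hat T_k$. Therefore $\hat T_k\to\infty$, and $Z_k=\exp(\|\alpha\|^2\hat T_k)$ satisfies $Z_kF_k\to c_0>0$. Since $\hat t_k\to0$,

$$Z_{k+1}-Z_k\sim\|\alpha\|^2t_kF_kZ_k\sim c_0\|\alpha\|^2t_k.$$

Thus $Z_k\sim c_0\|\alpha\|^2T_k$. This gives $T_kF_k\to\|a\|^2$ and $\hat T_k\sim\|a\|^2\log T_k$. The convergence of $\log G(y^k)$ now gives that of $\alpha^Tu^k+\log T_k$.

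Finally, let $\hat F=\log G-R_*$, restricted to the open set where $|\hat F|<1$. It is admissible, since the logarithm is used only on a compact subinterval of $(0,\infty)$. The pair $(\hat s^k,\hat e^k)$ is a residual of $\hat F$ at $y^k$ for large $k$. With $C$ from (22), put

$$\hat V_k=R_k-R_*+CV_k^\eta,\qquad\hat U^k=\hat PU^k.$$

The decrease in (11a) is (22). The recursion in (11b) holds because $\hat t_k\hat P\hat s^k=t_k\hat Ps^k$. Both $\hat F(y^k)-\hat V_k$ and $\hat Pu^k-\hat U^k$ are $O(V_k^\eta)$, and (19) gives (11c) with an error of that order. Since $V_k^\eta=O(\exp(-\eta\|\alpha\|^2\hat T_k))$, alternative (b) holds. □

**Lemma 5.4.** *For a $W$-descent sequence, $\sum_kt_k\|e^k\|<\infty$. There are pairwise orthogonal nonzero rational vectors $a_1,\dots,a_J\in W$, with $J\ge0$, such that*
$$Pu^k+\sum_{j=1}^Ja_j\log_jT_k$$
*converges. Moreover, $T_kF_k$ tends to $\|a_1\|^2$ if $J\ge1$, and to $0$ if $J=0$.*

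*Proof.* We use induction on $\dim W$. In alternative (a) of Lemma 5.3, $U^k$ and $Pu^k$ converge, and we take $J=0$. This is the only possibility when $W=\{0\}$.

In alternative (b), put $a_1=a$ and apply the induction hypothesis to the $\hat W$-descent sequence. It gives $a_2,\dots,a_J\in\hat W$ and the summability of $\hat t_k\|\hat e^k\|=t_k\|e^k\|$. The expansion follows from two facts. First, $Pu^k=(\alpha^Tu^k)a_1+\hat Pu^k$. Second, $\log_j\hat T_k-\log_{j+1}T_k$ converges for every $j\ge1$. □

### 5.2 The main convergence result

**Theorem 5.5.** *Let $f$ and $h$ be analytic, and suppose that a run of Algorithm 1 satisfies H1–H8. Let $W\subset\mathbb R^I$ be the span of the preserved vectors, and let $T_k=\sum_{j<k}t_j$.*

*(i) The series $\sum_k\|d^k\|$ and $\sum_k\|y^{k+1}-y^k\|$ converge. The sequences $\{x^k\}$ and $\{y^k\}$ converge to the same CAKKT point $\bar x$.*

*(ii) There are pairwise orthogonal nonzero vectors $a_1,\dots,a_J\in W\cap\mathbb Q^m$, with $0\le J\le\dim W$, such that every preserved $b$ satisfies, for some $c_b>0$,*

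$$|h(y^k)|^b\sim c_b\prod_{j=1}^J(\log_{j-1}T_k)^{-b^Ta_j},\qquad\text{where }\log_0T=T.$$

*(iii) The sequence $T_k(f(y^k)-f(\bar x))$ tends to $\|a_1\|^2$ if $J\ge1$, and to $0$ if $J=0$.*

*Proof.* The optimality conditions of (6) give $\nu^k$ with

$$\nabla_x\mathcal L(y^k,\lambda^k+\nu^k)=-H_kd^k,\qquad s^k=-\nu^k\circ h(y^k).$$

Hence
$$\tilde s^k=s^k-\lambda^k\circ h(y^k),\qquad e^k=-H_kd^k$$
form a residual of $f$ at $y^k$. By H7, $\tilde s^k-s^k=O(\exp(-ck))$. By Proposition 4.1, these vectors are bounded and $T_k\asymp k$. We verify (11) for the residuals $(\tilde s^k,e^k)$ and large $k$.

Since $(s^k,d^k)\in\mathbb L^+_\Omega(y^k)$, H1 gives

$$\phi(x^k)\le(1+\|s^k\|)\phi(y^k)+\tfrac12L_Ht_k^2\|d^k\|^2. \tag{23}$$

Write $\mathcal L_k=\mathcal L(y^k,\lambda^k)$. We have $\nabla_x\mathcal L(y^k,\lambda^k)^Td^k=-\|s^k\|^2-(d^k)^TH_kd^k$. Taylor's formula, H4 and (23) yield

$$\mathcal L_{k+1}\le\mathcal L_k-t_k\|s^k\|^2-t_k\Big(\sigma_{\min}-\frac{t_k}2(L_{\mathcal L}+\beta L_H)\Big)\|d^k\|^2+C\phi(y^k).$$

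By H2, H6 and H7, there is $\gamma\in(0,1]$ such that, for large $k$,

$$\mathcal L_{k+1}\le\mathcal L_k-t_k\big(\|\tilde s^k\|^2+\gamma\|e^k\|^2\big)+C\exp(-ck). \tag{24}$$

The bounded sequence $\mathcal L_k$ therefore has a limit $f_*$. Condition (11a) holds with
$$F=f-f_*,\qquad V_k=\mathcal L_k-f_*+C\sum_{j\ge k}\exp(-cj),$$
where $F$ is restricted to an open ball containing $K$.

The space $W$ is rational and has a basis of preserved vectors. Consequently,

$$\xi^k:=P(u^{k+1}-u^k+t_k\tilde s^k)=O\big(\|(s^k,d^k)\|^2+\exp(-ck)\big).$$

By (24) and $\inf t_k>0$, we have $\sum_{j\ge k}\|\xi^j\|\le CV_k+C\exp(-ck)$. Thus (11b) holds with $U^k=Pu^k+\sum_{j\ge k}\xi^j$.

For (11c), apply Theorem 3.2 at $y^k$ with multiplier $\lambda^k+\nu^k$ and $\rho=c_1k$. Since $B_I$ is finite, we can choose $c_1>0$ so that every separated resonance satisfies $|b^Tu^k|>c_1k$ for large $k$. By H8, the span in that theorem is then contained in $W$. The vectors $\tilde s^k$ and $\nabla h(y^k)(\lambda^k+\nu^k)=e^k-\nabla f(y^k)$ are bounded. Hence $\|\tilde s^k-P\tilde s^k\|=O(\exp(-ck))$.

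Lemma 5.4 now gives $\sum_kt_k\|e^k\|<\infty$, and so $\sum_k\|d^k\|<\infty$. By H5 and (23),

$$\|y^{k+1}-y^k\|\le C\|d^k\|+C\phi(y^k)^{1/2},$$

which is summable. Proposition 4.1 shows that the limit $\bar x$ is a CAKKT point, and clearly $f(\bar x)=f_*$. Statements (ii) and (iii) follow from Lemma 5.4, because $b^Tu^k=b^TPu^k$ for $b\in W$. □

No bound on the multipliers $\nu^k$ was used. Beyond H2 and H6, the matrices $H_k$ are arbitrary and need not converge.

## 6 Sharpness of the asymptotic law

The case $J\ge1$ already occurs in problem (5).

**Example 6.1** (Example 3.1 revisited)**.** Use the parameters of Remark 1, identity matrices $H_k$ and $\sigma_{\min}=1$. Let the restoration divide $x_1$ by $10$, and start near the origin with $x_1>0>x_2$. At a restored point, (6) gives

$$d_2=\frac{x_2^2(2-x_2)}{\kappa+x_2^2},\qquad\kappa=\frac{1+x_1^2}{2+x_1^2},\qquad\|s\|\asymp|x_2|.$$

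By Remark 1, full steps are accepted. The variable $x_1$ decays geometrically, $x_2$ increases to $0$, and the increments of $1/x_2$ tend to $-4$. So the method converges to the non-minimizer $(0,0)$, with

$$|h_2/h_1|\sim\frac1{4k},\qquad f(y^k)-f(0,0)\sim\frac1{2k}.$$

This is Theorem 5.5 with $W=\mathbf 1^\perp$ and $a_1=(-\frac12,\frac12)$. Here $\|(s^k,d^k)\|\asymp f(y^k)-f(0,0)$, which rules out a Łojasiewicz inequality with exponent less than one.

For $W=\mathbf 1^\perp$, rationality and orthogonality are the only restrictions on the exponents.

**Proposition 6.1.** *Let $a_1,\dots,a_J\in\mathbb Q^m$, $J\ge1$, be nonzero, pairwise orthogonal and orthogonal to $\mathbf 1$. There are a polynomial problem with $m$ constraints and a run of Algorithm 1 satisfying H1–H8, with $t_k=1$ and $W=\mathbf 1^\perp$, whose exponents are $a_1,\dots,a_J$.*

*Proof.* Choose an even integer $\nu\ge4$ and an integer $\mu$ such that $b_j=\nu a_j+\mu\mathbf 1\in\mathbb Z^m_+$ for every $j$. In the variables $x_0,\dots,x_J$, put $X_j=x_j^\nu$ and

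$$f=\sum_{j=1}^JX_1\cdots X_j,\qquad h_i=x_0\prod_{j=1}^Jx_j^{b_{ji}}.$$

Use the parameters of Remark 1 with $\sigma_{\min}=1/2$, and let the restoration divide $x_0$ by $10$. Start from a positive point at which all $x_j$ and $x_0/x_j$, $j\ge1$, are sufficiently small.

At a restored point, write $\delta_j=d_j/x_j$ for $0\le j\le J$, and $\delta_*=\delta_0+\mu\sum_{j\ge1}\delta_j$. Define $H_k$ by
$$d^TH_kd=x_0^2\delta_*^2+\sum_{j\ge1}d_j^2.$$
Its eigenvalues lie in $[1/2,2]$ as long as the ratios $x_0/x_j$ are small. The constraints of (6) read $s=-\delta_*\mathbf 1-\nu\sum_{j\ge1}\delta_ja_j$. By orthogonality the subproblem separates, and its solution is

$$\delta_*=0,\qquad\delta_j=-\frac{\nu\sum_{l\ge j}X_1\cdots X_l}{\nu^2\|a_j\|^2+x_j^2}\quad(j\ge1).$$

All the $\delta_j$ are small. A full step therefore keeps the variables positive, decreases $x_1,\dots,x_J$, and at most doubles each $h_i$ and each ratio $x_0/x_j$. The smallness conditions persist, and $L_F\le1/2$ in the region visited. By Remark 1, $t_k=1$, and H1–H7 hold. Since every $\delta_j$ is $O(\|s\|)$,

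$$u^{k+1}-u^k+s^k=-(\log10)\mathbf 1+O(\|s^k\|^2).$$

As $s^k\to0$, H8 holds and $W=\mathbf 1^\perp$.

Finally, the increment of $1/X_j$ in one iteration is
$$\frac{(1+\delta_j)^{-\nu}-1}{X_j}\asymp X_1\cdots X_{j-1}.$$
Induction on $j$ gives $1/X_j\asymp\log_{j-1}k$. Hence

$$Pu^k=\sum_{j=1}^Ja_j\log X_j=-\sum_{j=1}^Ja_j\log_jk+O(1),$$

which identifies the exponents in Theorem 5.5. □

In this construction $x_J\asymp(\log_{J-1}k)^{-1/\nu}$, and $J$ can equal $m-1$. So the convergence in Theorem 5.5 can be as slow as a power of any prescribed iterated logarithm, given enough constraints.

## 7 Conclusion

For analytic equality constraints, finitely many monomials in the constraint values determine when the auxiliary variables of [3] can matter. Along nonresonant sequences, classical IR already reaches CAKKT points. If restoration preserves or separates each resonance and H1–H7 hold, the method with auxiliary variables converges for every analytic objective, and the preserved monomials follow an iterated-logarithm law. If restoration keeps perturbing a resonance, convergence can fail for quadratic data.

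Hypothesis H8 is a condition on the restoration procedure, and we have not shown that a procedure satisfying H4, H5, H7 and H8 exists for every problem. The convergence theorem also does not cover inequality constraints or inexact subproblems. These extensions, and bounds on the resonances of polynomial constraints in terms of their degrees, remain to be studied.
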